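# On memory, information pooling and adaptability in nonparametric function estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A separable rule estimates each wavelet coefficient from one observation and remembers nothing. Cai (2008) proved that such rules pay a logarithmic factor for adaptation. We ask how much a rule must remember to avoid this cost. In the Gaussian sequence model with squared error loss, we consider randomized rules that read the coefficients once, in order, estimate each on reading it, and carry one of $S$ states to the next. For bounded $S$ the full logarithmic factor remains. If the rule may depend on the position of the coefficient, as a separable rule may, then order $\log\log\log n$ bits of memory are necessary for rate-optimal adaptation over two Besov bodies of different smoothness, and sufficient over all Besov bodies with $\alpha>(1/p-1/2)_+$. If the rule must act in the same way at all positions of a resolution level, the cost of adaptation is exactly of order $(1+S^{-2}\log n)^{2\alpha/(1+2\alpha)}$, so that order $\sqrt{\log n}$ states are necessary and sufficient.

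## 1. Introduction

Separable rules attain the minimax rate over a Besov body of known smoothness (Donoho and Johnstone [11]). Cai [7] showed that they cannot do so over two bodies of different smoothness. He concluded that adaptation requires information pooling, which he measured by the number of observations on which each coordinate of an estimator depends. This number must grow at least as a power of $\log n$. For $p\ge2$, the blocks of length $\log n$ used by the BlockJS estimator [6] are enough.

Counting observations does not tell us how much information has to pass from one coordinate to another. A separable rule can be viewed as a filter without memory, which reads a coefficient, reports an estimate and moves on. With a single bit of memory, its estimates can depend on all earlier observations, and the lower bound of [7] no longer applies. Can such a filter adapt? If not, how many bits does it need?

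After the definitions in Section 2, we show in Section 3 that no fixed amount of memory improves on the adaptive rate of separable rules. Rate-optimal adaptation requires at least of order $\log\log\log n$ bits.

In Section 4 we show that this order is sufficient over the whole Besov scale, including the case $p<2$ in which BlockJS loses a logarithmic factor. The construction uses the position of each coefficient. For rules that treat all positions of a level alike, we find the exact order of the cost of adaptation for every number of states. These rules need $\frac12\log_2\log n+O(1)$ bits, which is exponentially more. Section 5 treats superefficiency, Section 6 states what is left open, and Section 7 contains the proofs.

Without memory restrictions, adaptation over the Besov scale is well understood, and Zhang [18] attains even the minimax constants. Inference with finite memory also has a long history; see the survey by Berg et al. [2]. For testing two simple hypotheses from i.i.d. data, Hellman and Cover [13] determined the limits of time-invariant rules, while Cover [8] showed that time-varying rules can have vanishing error with bounded memory. Managoli and Prabhakaran [15] study time-invariant tests against an adversary. Brody and Verbin [3] and Steinberger [17] bound the ability of time-varying rules to distinguish close product distributions. To our knowledge, the memory needed for adaptation by a rule that scans the coefficients has not been studied. The main new tool is a comparison inequality for arbitrary inhomogeneous Markov chains, which takes the place of the constrained risk inequality [4] used in [7].

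## 2. Notation and definitions

We observe
$$y_{j,k}=\theta_{j,k}+n^{-1/2}z_{j,k},\qquad j\ge1,\quad 1\le k\le2^j,$$
with independent standard normal $z_{j,k}$. The risk of an estimator $\delta$ is $R(\delta,\theta)=E_\theta\|\delta-\theta\|_2^2$.

The Besov body $B=B^\alpha_{p,q}(M)$ is the set of $\theta$ for which the sequence
$$M_j(\theta)=2^{j(\alpha+1/2-1/p)}\|\theta_{j\cdot}\|_p$$
has $\ell_q$ norm at most $M$. We always assume $0<p,q\le\infty$, $M>0$ and $\alpha>(1/p-1/2)_+$. Put
$$w=\frac{2\alpha}{1+2\alpha},\qquad R(\delta,B)=\sup_{\theta\in B}R(\delta,\theta).$$
The minimax risk satisfies [11,18]
$$\inf_\delta R(\delta,B)\asymp n^{-w}.\tag{1}$$
A sequence of estimators is *rate-adaptive* over a family of bodies if $R(\delta,B)=O(n^{-w})$ for each of them.

Let $U_{j,k}$ be independent uniform variables, independent of the data. An *$S$-state rule* visits the indices $(j,k)$ in lexicographic order, starting from a prescribed state in $\{1,\dots,S\}$. If it reaches $(j,k)$ in state $\sigma$, it reports
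$$\delta_{j,k}=g_{j,k}(\sigma,y_{j,k},U_{j,k})$$
and moves to the state $f_{j,k}(\sigma,y_{j,k},U_{j,k})$. At the start of a level it may be reset to a prescribed state. The maps $f_{j,k}$ and $g_{j,k}$ are arbitrary measurable functions, and they and $S$ may depend on $n$.

The *memory* of the rule is $\log_2S$ bits. Only what is carried between coefficients is counted; the index $(j,k)$ is available free, as it is to a separable rule. The one-state rules are exactly the randomized separable rules. A rule is *homogeneous* if $f_{j,k}$ and $g_{j,k}$ do not depend on $k$.

When working at one level we write $m=2^j$, $x_k=\sqrt n\,y_{j,k}$ and $\xi_k=\sqrt n\,\theta_{j,k}$. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$. A shift of the integration variable gives
$$\bar\Phi(t+u)\le e^{-tu-u^2/2}\,\bar\Phi(t),\qquad u\ge0.\tag{2}$$

## 3. Finite-state rules

### 3.1. Adaptive estimation

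An estimator that is rate-optimal over a body smoother than $B$ satisfies, for some $r>w$ and all large $n$,
$$R(\delta,0)\le n^{-r}.\tag{3}$$
Our lower bounds use only this condition.

**Theorem 1.** *Fix a Besov body $B$ and $r>w$. There are constants $c,C,n_0>0$ such that, for all $n\ge n_0$ and $S\ge1$, every $S$-state rule satisfying (3) has*
$$R(\delta,B)\ge c\left(\frac{1+e^{-CS^2}\log n}{n}\right)^{w}.$$

For bounded $S$ the right side is of order $(\log n/n)^w$. This is the adaptive rate found in [7] for $S=1$. Thus a fixed number of bits, however large, changes only the constant. The theorem also shows how fast the memory must grow.

**Corollary 1.** *If $S_n$-state rules are rate-adaptive over two Besov bodies with different values of $\alpha$, then $S_n\ge c\sqrt{\log\log n}$ for some $c>0$ and all large $n$.*

### 3.2. Why bounded memory fails

We describe the idea informally. Under (3), most coordinates near the critical resolution level are shrunk almost to zero, except on events of polynomially small probability under $\theta=0$. To estimate a moderate signal, the rule must therefore reach states that are very rare under pure noise.

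A rule that knows its position can accumulate evidence with few states. For example, it can record whether every one of many consecutive intervals contains a large observation. Such a test is defeated by a signal that leaves most of these intervals empty. The rule may then try longer intervals, and the signal must be thinned again.

The proof shows that $S$ rounds of thinning are enough against any $S$-state rule. In each round one state is eliminated at every remaining position. At the end the signal still occupies a fraction $e^{-CS^2}$ of the level, and the rare states are still rare.

## 4. Memory and adaptability

### 4.1. Ladder rules

Both of our estimators use soft thresholding at a threshold that moves along a ladder. Evidence of signal lowers the threshold, and a coin toss occasionally raises it. The mechanism recalls the up-and-down method of Dixon and Mood [9]. Lowering the threshold after discoveries is the idea behind FDR thresholding [1] and $\alpha$-investing [12].

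Choose thresholds $2\le\lambda_1<\lambda_2<\cdots$ tending to infinity, and put $\kappa_i=\bar\Phi(\lambda_i)$. Call a position $k$ *large* if $|\xi_k|\ge2\lambda_1$. For each $i\ge2$ choose a block length $\ell_i$ with $16\kappa_i\ell_i\le1$, and a randomized test on $\ell_i$ observations, called the *alarm*. We require that, for some $\epsilon_i\ge0$ and $a_i\in(0,1]$:

- the alarm sounds with probability at most $2\kappa_i$ if all the means are zero;
- it sounds with probability at least $a_i$ if more than $\epsilon_i\ell_i$ positions are large.

An *$i$-block* is one of the consecutive groups of $\ell_i$ positions of the level. The last one may be incomplete.

At a level of size $m\le n$, let $I$ be the first index with $\kappa_I\le1/m$. The rule uses rungs $1,\dots,I$ and starts on rung $I$. When it reads $x_k$ on rung $i$, it acts as follows.

1. It reports $\hat\xi_k=\operatorname{sgn}(x_k)(|x_k|-\lambda_i)_+$, that is, $\delta_{j,k}=\hat\xi_k/\sqrt n$.
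2. If $i<I$, it climbs to rung $i+1$ with probability $8\kappa_i$, by an independent coin toss.
3. If it does not climb and $i\ge2$, it descends to rung $i-1$ provided that $k$ ends a complete $i$-block, the whole block was read on rung $i$, and the alarm sounds on that block.

In all other cases it stays on rung $i$. At levels with $m>n$, it uses soft thresholding at the fixed threshold $2\sqrt{\log m}$.

**Proposition 1.** *Put $e_i=\epsilon_i+\ell_i\kappa_{i-1}/a_i$. At every level with $m\le n$, for all $\xi\in\mathbb R^m$ and $\lambda\ge2\lambda_1$,*
$$E\|\hat\xi-\xi\|_2^2\le2+3\sum_{k}(\xi_k^2\wedge\lambda^2)+72\,m\sum_{i:\lambda_i>\lambda}\lambda_i^2e_i.$$

### 4.2. The exact cost for homogeneous rules

The simplest ladder takes
$$\lambda_i=i\Delta,\qquad \Delta=\max\{2,\sqrt{2\log n}/S\},\qquad \ell_i=1,\tag{4}$$
and sounds the alarm when $|x_k|>\lambda_i$. It stores only its rung. Since $\kappa_S\le1/n$, it is a homogeneous $S$-state rule. It is optimal in order for every $S$.

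**Theorem 2.** *Fix a Besov body $B$ and $r>w$. There are constants $c,C,n_0>0$ such that the following hold for all $n\ge n_0$ and $S\ge1$.*

*(i) Every homogeneous $S$-state rule satisfying (3) has*
$$R(\delta,B)\ge c\left(\frac{1+S^{-2}\log n}{n}\right)^w.$$

*(ii) The ladder rule (4), which does not depend on $B$, has*
$$R(\delta,B)\le C\left(\frac{1+S^{-2}\log n}{n}\right)^w.$$

Applying (ii) to smoother bodies shows that the rule (4) satisfies (3) for every $r<1$ and large $n$. In particular, homogeneous rules can be rate-adaptive over bodies of different smoothness if and only if $\liminf S_n/\sqrt{\log n}>0$.

### 4.3. The triple logarithm is sufficient

A position-dependent alarm can be much more powerful than a single exceedance. In Section 7.4 we construct one that examines a randomly chosen scale, so that the signal cannot be thinned against it cheaply. The thresholds can then grow geometrically, and far fewer rungs are needed.

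**Theorem 3.** *There is an absolute constant $c_0>0$ and, for every $n\ge3$ and $S\ge1$, an $S$-state ladder rule with the following property. For every Besov body $B$ there are $C$ and $n_0$, not depending on $S$, such that*
$$R(\delta,B)\le C\left(\frac{1+e^{-c_0\sqrt{S/\log(2S)}}\log n}{n}\right)^w,\qquad n\ge n_0.$$

The factor multiplying $n^{-w}$ is bounded once
$$S_n\ge C_0(\log\log n)^2\log\log\log n,\tag{5}$$
where $C_0$ is a sufficiently large absolute constant. Together with Corollary 1, this answers the question in the introduction.

**Corollary 2.** *Rate-adaptation over two Besov bodies of different smoothness requires at least $\frac12\log_2\log\log n-O(1)$ bits of memory. Rate-adaptation over all Besov bodies is possible with $(2+o(1))\log_2\log\log n$ bits.*

## 5. Superefficiency at a fixed point

Brown et al. [5] showed that a nonparametric estimator can be superefficient at every parameter point. Cai [7] proved this for BlockJS when $p\ge2$ and $q<\infty$, and Zhang [18] proved it for empirical Bayes estimators. The small memories of Section 4 already give the same property.

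**Theorem 4.** *Let $\delta$ be the rule (4) with $\liminf S_n/\sqrt{\log n}>0$, or the rule of Theorem 3 under (5). For every Besov body $B$ with $q<\infty$ and every fixed $\theta\in B$,*
$$n^wR(\delta,\theta)\to0.$$

## 6. Concluding remarks

An adaptive rule must consult a growing number of observations, but it can retain very little about them. How little depends on whether it can use position. The memory required is of order $\log\log\log n$ bits when it can, and of order $\log\log n$ bits when it cannot.

For general rules we have determined the order of the number of bits, but not the leading constant, which lies between $1/2$ and $2$ in Corollary 2. Equivalently, the number of states is known only to lie between two powers of $\log\log n$. Our lower bounds do not cover rules that read an observation more than once.

## 7. Proofs

### 7.1. Proof of Theorem 1

#### 7.1.1. A comparison inequality for Markov chains

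Vectors and matrices are compared entrywise. For a nonnegative matrix $P$, let $\|P\|$ be its largest row sum; $P$ is substochastic if $\|P\|\le1$. Write $P_{a,b}=P_a\cdots P_{b-1}$, with $P_{a,a}$ the identity.

Fix integers $m,S,K\ge1$ and numbers $\gamma\ge1$ and $\rho,\zeta\in(0,1)$ such that
$$mS\rho^K\le\zeta.\tag{6}$$

A *$d$-system of length $l$* consists of sets $E_1,\dots,E_l$ with $d$ elements each, substochastic matrices $P_t$ from $E_t$ to $E_{t+1}$, and row vectors $\pi_t\in[\zeta,1]^{E_t}$, such that the *inputs*
$$\nu_1=\pi_1,\qquad \nu_{t+1}=\pi_{t+1}-\pi_tP_t$$
are nonnegative. A *perturbation on $A\subset\{1,\dots,l\}$* is a sequence of substochastic matrices $Q_t$, $t<l$, with $Q_t\le\gamma P_t$ for $t\in A$ and $Q_t=P_t$ otherwise. Its *response* is
$$\mu_1=\pi_1,\qquad \mu_{t+1}=\mu_tQ_t+\nu_{t+1}.$$

**Lemma 1.** *Put $D=(K+1)(S+1)$ and $G=2S(S+1)\gamma^4/\rho$. Every $d$-system with $d\le S$ and length $l\le m$ has a set $A$ with $|A|\ge D^{-d}l$ such that every perturbation on $A$ satisfies*
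$$\mu_t\le G^{2^d-1}\pi_t,\qquad 1\le t\le l.$$

Induction on the number of states is also used in [3,17]. The use of a gap in the values of a finite-valued martingale is in the spirit of Sonin's barriers [16].

**Proof.** For $d=0$ take all times. Suppose the result holds for $d-1$, and put $\Gamma=G^{2^{d-1}-1}$ and $\beta=\rho/(S+1)$. Note that, for $c\ge1$,
$$\mu_t\le c\pi_t\quad\Longrightarrow\quad
\mu_{t+1}\le\begin{cases}c\,\pi_{t+1},&t\notin A,\\ c\gamma\,\pi_{t+1},&t\in A.\end{cases}\tag{7}$$

*Step 1: systems with a gap.* Suppose there are functions $h_t:E_t\to[0,1]$ with $h_t=P_th_{t+1}$, and a number $v\ge0$, such that no $h_t$ takes a value in $(v,v+\beta)$ and every set $H_t=\{h_t\ge v+\beta\}$ is nonempty. We find $A$ with $|A|\ge D^{-(d-1)}l$ for which
$$\mu_t\le\gamma^2\Gamma^2S\beta^{-1}\pi_t.\tag{8}$$

Let $\sigma_t$ maximize $\pi_t$ over $H_t$. Deleting $\sigma_t$ from each $E_t$, and restricting $P_t$ and $\pi_t$, gives a $(d-1)$-system. Its inputs on the remaining states are $\tilde\nu_1=\nu_1$ and
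$$\tilde\nu_{t+1}=\nu_{t+1}+\pi_t(\sigma_t)P_t(\sigma_t,\cdot).$$
Take the set $A$ that the induction hypothesis gives for this system. A perturbation on $A$ restricts to a perturbation of the smaller system, whose response satisfies $\tilde\mu_t\le\Gamma\pi_t$.

The unperturbed flow into the sets $H_u$ up to time $t$ is
$$F_t=\sum_{u\le t}\nu_u(H_u)+\sum_{u<t}\sum_{\sigma\notin H_u}\pi_u(\sigma)P_u(\sigma,H_{u+1}).$$
Put $\phi_t=(h_t-v)_+$. On $H_t$ we have $P_t\phi_{t+1}\ge h_t-v=\phi_t$. Off $H_t$ we have $\phi_t=0$ and $P_t\phi_{t+1}\ge\beta P_t(\cdot,H_{t+1})$. Also $\nu_t\phi_t\ge\beta\nu_t(H_t)$. Hence $\pi_1\phi_1\ge\beta F_1$ and $\pi_{t+1}\phi_{t+1}-\pi_t\phi_t\ge\beta(F_{t+1}-F_t)$. It follows that
$$\beta F_t\le\pi_t\phi_t\le\pi_t(H_t)\le S\pi_t(\sigma_t).\tag{9}$$

Now separate the perturbed mass that has never visited these sets:
$$\mu_1^0=\nu_1\mathbf 1_{H_1^c},\qquad \mu_{t+1}^0=(\mu_t^0Q_t+\nu_{t+1})\mathbf 1_{H_{t+1}^c}.$$
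Since $\sigma_t\in H_t$ and $\nu_t\le\tilde\nu_t$, induction on $t$ gives $\mu_t^0\le\tilde\mu_t\le\Gamma\pi_t$ off $H_t$. The remainder $\mu_t^1=\mu_t-\mu_t^0$ satisfies $\mu_1^1=\nu_1\mathbf 1_{H_1}$ and
$$\mu_{t+1}^1=\mu_t^1Q_t+(\mu_t^0Q_t+\nu_{t+1})\mathbf 1_{H_{t+1}}.$$
As $Q_t$ is substochastic and at most $\gamma P_t$, the total mass of $\mu_t^1$ is at most $\gamma\Gamma F_t$. By (9),
$$\mu_t(\sigma_t)=\mu_t^1(\sigma_t)\le\Lambda\pi_t(\sigma_t),\qquad \Lambda=\gamma\Gamma S/\beta\ge1.$$

On the undeleted states, $\mu_t$ follows the same linear recursion as $\tilde\mu_t$, with inputs
$$\nu_{t+1}+\mu_t(\sigma_t)Q_t(\sigma_t,\cdot)\le\gamma\Lambda\tilde\nu_{t+1}.$$
So $\mu_t\le\gamma\Lambda\tilde\mu_t\le\gamma\Lambda\Gamma\pi_t$ there. This proves (8).

*Step 2: systems with $\|P_{1,l}\|\ge\rho$.* Put $h_t=P_{t,l}\mathbf 1$. Its maximum is $\|P_{t,l}\|\ge\rho$. It takes at most $S$ values, so it misses one of the $S+1$ intervals $(i\beta,(i+1)\beta)$, $0\le i\le S$. Some one interval is therefore missed at times $t_1<\dots<t_{l'}$, with $l'\ge l/(S+1)$.

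Observe the system only at these times. The matrices become $P_{t_i,t_{i+1}}$, the vectors become $\pi_{t_i}$, and the inputs after the first become
$$\sum_{t_i<u\le t_{i+1}}\nu_uP_{u,t_{i+1}}.$$
This system satisfies the hypotheses of Step 1, because $(S+1)\beta=\rho$. We obtain a set $A\subset\{t_1,\dots,t_{l'}\}$ with $|A|\ge D^{-(d-1)}l/(S+1)$.

A perturbation of the original system on $A$ induces the perturbation $Q_{t_i}P_{t_i+1,t_{i+1}}$ of the new one, and the response to the latter is $(\mu_{t_i})$. Thus (8) holds at the times $t_i$. Using (7), and $\mu_t=\pi_t$ for $t\le t_1$, we get at all times
$$\mu_t\le\gamma^3\Gamma^2S\beta^{-1}\pi_t=\frac{G\Gamma^2}{2\gamma}\,\pi_t.\tag{10}$$

*Step 3: general systems.* Cut $\{1,\dots,l\}$ from left to right into maximal intervals $[a,b]$ with $\|P_{a,b}\|\ge\rho$. Every interval but the last has $\|P_{a,b+1}\|<\rho$. Keep every $(K+1)$th interval, choosing the residue class so that the kept intervals contain at least $l/(K+1)$ times. Apply Step 2 to the restriction of the system to each kept interval, and let $A$ be the union of the resulting sets. Then $|A|\ge D^{-d}l$.

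Up to the start of the first kept interval, $\mu_t=\pi_t$. Let $[a,b]$ be a later kept interval, and let $a'$ be the start of the $K$ discarded intervals preceding it. No time in $[a',a-1]$ is perturbed, so
$$\mu_a\le\mu_{a'}P_{a',a}+\pi_a.$$
The total mass of $\mu_{a'}$ is at most the total input, which is at most $mS$. Also $\|P_{a',a}\|\le\rho^K$. By (6) and $\pi_a\ge\zeta$, we get $\mu_a\le2\pi_a$.

On $[a,b]$, therefore, $\mu_t$ is at most twice the response of the restricted system, and (10) gives $\mu_t\le G\Gamma^2\gamma^{-1}\pi_t$. By (7), $\mu_t\le G\Gamma^2\pi_t$ on the discarded intervals that follow. Since $G\Gamma^2=G^{2^d-1}$, the proof is complete. ∎

#### 7.1.2. Preparations for the lower bounds

Decreasing $r$ if necessary, assume $w<r<1$. Put $L=\log n$ and $\eta=(r-w)/20$. All asymptotic statements below are uniform over the rules and the values of $S$ considered.

Given $\tau\in[1,\sqrt L]$, let $m=2^j$ be the largest power of two with $m^{\alpha+1/2}\tau\le M\sqrt n$. For large $n$,
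$$m\le n,\qquad m=n^{1-w+o(1)},\qquad m\tau^2/n\asymp(\tau^2/n)^w.\tag{11}$$
For $A\subset\{1,\dots,m\}$, let $\theta^A$ equal $\tau/\sqrt n$ at the indices $(j,k)$ with $k\in A$, and zero elsewhere. Then $\theta^A\in B$.

Let $N$ be the number of $k$ with $\sqrt n\,\delta_{j,k}\ge\tau/2$. By its definition and (3),
$$\|\delta-\theta^A\|_2^2\ge(|A|-N)\frac{\tau^2}{4n},\qquad E_0N\le4n^{1-r}.\tag{12}$$

Put $\gamma=e^{3\tau\sqrt L}$. Then $\varphi(x-\tau)\le\gamma\varphi(x)$ for $x\le3\sqrt L$. Under any $\theta^A$, the event $\Omega=\{\max_kx_k\le3\sqrt L\}$ fails with probability at most $me^{-2L}\le1/n$. Hence its complement contributes at most $1$ to the expectation of $N$.

The state at the start of level $j$ has the same law $\omega$ under $0$ and under every $\theta^A$. Under $\theta=0$, let $P_k$ be the transition matrix at $(j,k)$, and let $\psi_k(\sigma)$ be the probability that $\sqrt n\,\delta_{j,k}\ge\tau/2$ when $(j,k)$ is read in state $\sigma$. Then
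$$E_0N=\sum_{k=1}^m\omega P_{1,k}\psi_k.$$

#### 7.1.3. Completion of the proof

If $S^2>\log L$, the theorem follows from (1) with any $C\ge1$. Otherwise $2^S=L^{o(1)}$. Take
$$\tau=\eta2^{-S}\sqrt L,\qquad \rho=n^{-\eta2^{-S}},\qquad \zeta=n^{-4},\qquad K=\lceil6\cdot2^S/\eta\rceil.$$
For large $n$ we have $\tau\in[1,\sqrt L]$ and $mS\le n^2$, so (6) holds. Since $\gamma=n^{3\eta2^{-S}}$, the constants of Lemma 1 satisfy
$$\gamma G^{2^S}\le n^{15\eta+o(1)},\qquad D^S\le e^{C_1S^2}\le L^{C_1},$$
where $C_1$ depends only on $\eta$.

Form an $S$-system of length $m$ from the matrices $P_k$ by setting
$$\pi_1=\omega/2+\zeta\mathbf 1,\qquad \pi_{k+1}=\pi_kP_k+\zeta\mathbf 1.$$
Each $\pi_k$ is $\omega P_{1,k}/2$ plus a nonnegative vector of mass at most $mS\zeta$, and its entries lie in $[\zeta,1]$. Let $A$ be the set given by Lemma 1.

For $k\in A$, let $Q_k(\sigma,\sigma')$ be the probability under $\theta^A$ that the rule moves from $\sigma$ to $\sigma'$ and $x_k\le3\sqrt L$. For $k\notin A$, put $Q_k=P_k$. This is a perturbation on $A$, so
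$$\omega Q_{1,k}\le2\mu_k\le2G^{2^S}\pi_k.$$
Consequently,
$$E_{\theta^A}N\le1+\gamma\sum_k\omega Q_{1,k}\psi_k
\le1+\gamma G^{2^S}(E_0N+2m^2S\zeta)\le n^{1-r+15\eta+o(1)}.$$
On the other hand, $|A|\ge D^{-S}m=n^{1-w+o(1)}$. As $15\eta<r-w$, we have $E_{\theta^A}N\le|A|/2$ for large $n$. By (11) and (12),
$$R(\delta,B)\ge c\,e^{-C_1S^2}(4^{-S}L/n)^w.$$
Combining this with (1) proves the theorem. ∎

### 7.2. Proof of Theorem 2(i)

The argument is a finite-sample form of the Hellman–Cover bound [13]. Like Leighton and Rivest [14], we use the Markov chain tree theorem. It states that, in a finite irreducible chain, the stationary probability of a state is proportional to the sum, over spanning trees directed towards that state, of the products of the transition probabilities on the edges.

Take $\tau=\eta\sqrt L/S$. If $\tau<1$, the result follows from (1). Otherwise Section 7.1.2 applies, with $S\le\sqrt L$ and $\gamma^S=n^{3\eta}$. By homogeneity, $P_k=P$ and $\psi_k=\psi$.

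Choose $A$ at random, including each $k$ independently with probability $1/2$. Whenever $k\in A$ and $x_k>3\sqrt L$, replace $x_k$ by a fresh standard normal variable. This changes nothing on $\Omega$. The modified observations are i.i.d., with density between $\varphi/2$ and $(1+\gamma/2)\varphi\le\gamma\varphi$. Their transition matrix $Q$ is stochastic and satisfies $P/2\le Q\le\gamma P$. Averaging over $A$,
$$EN\le1+\gamma\sum_{t=0}^{m-1}\omega Q^t\psi.\tag{13}$$

For a stochastic matrix $T$ and $u\in(0,1)$, let $T^{(u)}=(1-u)T+u\mathbf 1\omega$. This chain restarts from $\omega$ with probability $u$, and its stationary law is
$$\Pi(T,u)=\sum_{t\ge0}u(1-u)^t\omega T^t.$$
Put $u=1/m$ and $u'=2L/m$, which is at most $1/2$ for large $n$. Then
$$(2L)^{-1}P^{(u')}\le Q^{(u)}\le2\gamma P^{(u')}.$$
Both chains are irreducible on the common set of states reachable from the support of $\omega$. A spanning tree has at most $S-1$ edges, so the tree theorem gives
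$$\Pi(Q,u)\le(4\gamma L)^{S-1}\Pi(P,u').$$

Since $(1-u)^t\ge e^{-1}$ for $t<m$, the sum in (13) is at most $em\,\Pi(Q,u)\psi$. Moreover,
$$m\,\Pi(P,u')\psi\le2L\,E_0N+m(1-u')^m\le8Ln^{1-r}+1.$$
As $(4L)^S=n^{o(1)}$, we obtain $EN\le n^{1-r+3\eta+o(1)}=o(m)$. But $E|A|=m/2$. By (11) and (12), the average risk is at least $c(\tau^2/n)^w$. Together with (1), this proves (i). ∎

### 7.3. Proof of Proposition 1

Let $i(k)$ be the rung on which $x_k$ is read. It is independent of $x_k$.

Soft thresholding at $t$ has risk at most $\min\{r_0(t)+\xi^2,1+t^2\}$ at the mean $\xi$, where $r_0(t)$ is its risk at zero [10]. For $t\ge2$, (2) gives
$$r_0(t)=4\int_0^\infty u\,\bar\Phi(t+u)\,du\le\bar\Phi(t).$$
Let $T_i$ be the expected number of positions read on rung $i$, and put $V=\sum_{i\le I}\kappa_iT_i$. Then
$$E\|\hat\xi-\xi\|_2^2\le V+2\sum_kE(\xi_k^2\wedge\lambda_{i(k)}^2).\tag{14}$$

For $2\le i\le I$, let $D_i$ be the expected number of descents from rung $i$, counting a move made after the last position. Descents from $i$ and climbs from $i-1$ alternate, beginning with a descent. Since $m\kappa_{i-1}>1$,
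$$8\kappa_{i-1}T_{i-1}\le D_i\le8\kappa_{i-1}T_{i-1}+1\le9m\kappa_{i-1}.\tag{15}$$

For a complete $i$-block $J$, let $c'_J$ be the probability that its first position is read on rung $i$. Let $c_J$ be the probability that, in addition, there is no climb during $J$. Let $a(J)$ be the probability that the alarm sounds when applied to the observations in $J$. These observations and the randomization of the alarm are independent of the past and of the coins. Therefore
$$D_i=\sum_Jc_J\,a(J),\qquad c_J\ge(1-8\kappa_i\ell_i)c'_J\ge c'_J/2.\tag{16}$$

*The first term of (14).* The $L_2$ distance between the square roots of the Gaussian densities with means $\xi_J$ and $0$ is $\{2-2e^{-\|\xi_J\|_2^2/8}\}^{1/2}\le\|\xi_J\|_2/2$. The triangle inequality gives $\sqrt{a(J)}\le\sqrt{2\kappa_i}+\|\xi_J\|_2/2$. Since also $a(J)\le1$,
$$a(J)\le4\kappa_i+\sum_{k\in J}(\xi_k^2\wedge1).$$
Now $c_J\le P\{i(k)=i\}$ for each $k\in J$. So (15) and (16) imply
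$$8\kappa_{i-1}T_{i-1}\le4\kappa_iT_i+\sum_kP\{i(k)=i\}(\xi_k^2\wedge1).$$
Summing over $2\le i\le I$ and using $\kappa_IT_I\le1$, we obtain
$$V\le2+\tfrac14\sum_k(\xi_k^2\wedge1).\tag{17}$$

*The second term of (14).* For $2\le i\le I$, let $N_i$ be the expected number of large positions read on rung $i$. We count them according to the $i$-block in which they lie.

- Complete blocks with at most $\epsilon_i\ell_i$ large positions contribute at most $\epsilon_im$.
- Other complete blocks whose first position is read on rung $i$ contribute at most $2\ell_iD_i/a_i\le18m\ell_i\kappa_{i-1}/a_i$, by (15) and (16).
- Blocks during which the rule enters rung $i$ contribute at most $17m\ell_i\kappa_{i-1}$. Indeed, the expected numbers of entries from below and from above are at most $8m\kappa_{i-1}$ and $9m\kappa_i$.
- The incomplete block contributes at most $\ell_i\le m\ell_i\kappa_{i-1}$.

Thus $N_i\le36me_i$. For $\lambda\ge2\lambda_1$,
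$$\xi_k^2\wedge\lambda_i^2\le\xi_k^2\wedge\lambda^2+\lambda_i^2\,\mathbf 1\{\lambda_i>\lambda,\ k\text{ is large}\}.$$
Inserting this and (17) into (14) proves the proposition. ∎

### 7.4. Proof of Theorems 2(ii) and 3

#### 7.4.1. Summing over levels

We shall verify for both ladders that
$$\sum_{i\ge2}(\lambda_i/\lambda_1)^\nu e_i\le C_\nu\quad\text{for every }\nu>0,\tag{18}$$
where $C_\nu$ depends only on $\nu$. We first show that (18) implies
$$R(\delta,B)\le C(\alpha,p)\,M^{2/(1+2\alpha)}(\lambda_1^2/n)^w+o(n^{-w}),\tag{19}$$
with a remainder that does not depend on the ladder.

Put $\bar p=p\wedge2$ and $s=\alpha+1/2-1/\bar p>0$. For $\theta\in B$, Hölder's inequality gives $\|\xi\|_{\bar p}\le\sqrt nMm^{-s}$ at each level. Hence
$$\sum_k(\xi_k^2\wedge\lambda^2)\le\lambda^{2-\bar p}(\sqrt nMm^{-s})^{\bar p}.\tag{20}$$
By (18), the last term in Proposition 1 is at most $72\,C_{\nu+2}\,m\lambda_1^2(\lambda_1/\lambda)^\nu$.

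Let $m_0=(nM^2/\lambda_1^2)^{1/(1+2\alpha)}$, and consider a level with $m\le n$. If $m\le m_0$, the choice $\lambda=2\lambda_1$ bounds $E\|\hat\xi-\xi\|_2^2$ by $2+Cm\lambda_1^2$. If $m=um_0$ with $u>1$, take
$$\chi=s\bar p/4,\qquad \lambda=2\lambda_1u^\chi,\qquad \nu=2/\chi.$$
Since $(\sqrt nM)^{\bar p}=\lambda_1^{\bar p}m_0^{1+s\bar p}$, Proposition 1 and (20) give
$$E\|\hat\xi-\xi\|_2^2\le2+C\lambda_1^2m_0(u^{-2\chi}+u^{-1}).$$
The sum over dyadic $m\le n$ is at most $C\lambda_1^2m_0+2\log_2n$. After division by $n$, this is of the form (19).

At a level with $m>n$, the soft thresholding bound of Section 7.3 gives
$$E\|\hat\xi-\xi\|_2^2\le m^{-1}+2\sum_k(\xi_k^2\wedge4\log m).$$
By (20), these levels contribute $O(n^{-2}+n^{-\alpha\bar p}\log n)$ to the risk. This is $o(n^{-w})$, because $s>0$ is equivalent to $\alpha\bar p>w$. This proves (19).

#### 7.4.2. Proof of Theorem 2(ii)

For the ladder (4), $16\kappa_i\le16\bar\Phi(2)<1$. We may take $\epsilon_i=0$ and $a_i=\bar\Phi((i-2)\Delta)$. By (2),
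$$e_i\le e^{-(i-3/2)\Delta^2}\le e^{-i},\qquad i\ge2.$$
Since $\lambda_i/\lambda_1=i$, condition (18) holds. Now apply (19) with $\lambda_1^2\le4+2S^{-2}\log n$. ∎

#### 7.4.3. An alarm with few states

The following test is a conjunction of disjunctions, a form familiar from the coin problem [3]. Its scale is chosen at random, and a density increment argument shows that some scale works.

**Lemma 2.** *Let $b\ge2$ and $d\ge1$ be integers, and put $\ell=b^d\lceil1/\bar\Phi(d+5)\rceil$. There is a randomized test on $\ell$ independent observations $x_k\sim N(\xi_k,1)$, computable in one pass with $2d+3$ states and position-dependent transitions, with the following properties. It rejects with probability $16^{-b}$ when $\xi=0$. It rejects with probability at least $2^{-7b/4}/\ell$ when more than $(6/7)^d\ell$ of the means satisfy $|\xi_k|\ge1$.*

**Proof.** Divide the positions recursively into $b$ equal intervals, $d$ times, to form a tree. For an interval of length $l$ in the tree, define $u$ by $(1-2\bar\Phi(u))^l=15/16$. The interval *passes* if it contains an observation with $|x_k|>u$. This has probability $1/16$ when the means are zero, and at least $1/16$ for any means.

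The test picks an internal node uniformly at random and rejects if all its $b$ children pass. Its null rejection probability is $16^{-b}$.

Define the *density* of an interval as the fraction of its positions with $|\xi_k|\ge1$. The definition of $u$ gives $1/32\le l\bar\Phi(u)\le1$. Since $l\ge1/\bar\Phi(d+5)$, it follows that $u\ge d+5$. If $|\xi_k|\ge1$, then by (2)
$$P(|x_k|>u)\ge\bar\Phi(u-1)\ge e^{u-1/2}\bar\Phi(u).$$
In an interval of density at least $e^{-d}/2$, these probabilities sum to at least $e^{9/2}/64>1$. Such an interval passes with probability at least $1-e^{-1}>1/2$.

Call an internal node *good* if at least three quarters of its children have at least half its density. Suppose a node of density $v$ is not good, and let $v'$ be the largest density of a child. Then $v\le v/8+3v'/4$, so $v'\ge7v/6$.

Start at a root of density greater than $(6/7)^d$ and descend through densest children. A good node must occur, since otherwise a leaf would have density greater than one. Its density exceeds $(6/7)^d\ge e^{-d}$. All its children therefore pass with probability at least
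$$2^{-3b/4}16^{-b/4}=2^{-7b/4}.$$
There are at most $\ell$ internal nodes, which gives the stated power.

It remains to count states. The test begins in a state *waiting*. While waiting, it draws at each position whether the chosen node starts there, and at what depth, from the conditional law given that it has not started earlier. This law depends only on the position. Inside the node, the test stores the depth and one bit recording whether the current child has passed. The depth and position determine the node, the child and $u$. A failing child leads to a state *failed*, and success of all children leads to a state *passed*. This makes $2d+3$ states. ∎

#### 7.4.4. Proof of Theorem 3

For an integer $b\ge1$ to be chosen, put $b_i=2^ib$ and define $\lambda_i$ by $\kappa_i=16^{-b_i}$. Then $\lambda_1\ge2$. Since $e^{-t^2}\le\bar\Phi(t)\le e^{-t^2/2}$ for $t\ge2$,
$$b_i\log16\le\lambda_i^2\le2b_i\log16,\qquad(\lambda_i/\lambda_1)^2\le2^i.$$

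On rung $i\ge2$, use as alarm the test of Lemma 2 with parameters $b_i$ and $d_i=\lceil i\log i\rceil$. Large positions have $|\xi_k|\ge1$, so we may take
$$\epsilon_i=(6/7)^{d_i},\qquad a_i=2^{-7b_i/4}/\ell_i.$$
As $d_i\le i^2$ and $i\le\log_2b_i$, we have $\log\ell_i\le C(\log b_i)^4$ for an absolute $C$. Hence there is an absolute integer $b_*$ such that $\ell_i\le2^{b_i/16}$ for all $b\ge b_*$ and $i\ge2$. For such $b$ we have $16\kappa_i\ell_i\le1$. Since $\kappa_{i-1}=2^{-2b_i}$,
$$e_i=\epsilon_i+\ell_i^22^{-b_i/4}\le(6/7)^{i\log i}+2^{-2^i/8}.$$
Thus (18) holds uniformly in $b\ge b_*$.

The rule stores its rung and the state of that rung's test. The test is set to *waiting* at the start of a block, and to *failed* if the rung is entered inside a block. A ladder with $I$ rungs therefore uses at most $1+\sum_{i=2}^I(2d_i+3)$ states. Let $I_S\ge1$ be the largest $I$ for which this number is at most $S$. By maximality,
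$$I_S\ge c\sqrt{S/\log(2S)}$$
for an absolute $c>0$.

Choose $b=\max\{b_*,\lceil2^{-I_S}\log n\rceil\}$. Then $\kappa_{I_S}\le1/n$, so no level with $m\le n$ uses more than $I_S$ rungs. Finally, $\lambda_1^2\le C(1+2^{-I_S}\log n)$, and (19) proves the theorem. ∎

### 7.5. Proof of Theorem 4

In both cases $\lambda_1$ is bounded in $n$. Fix $M'>0$. Since $q<\infty$, there is $j_0$ such that $M_j(\theta)\le M'$ for all $j>j_0$.

By Proposition 1 and (18), the levels $j\le j_0$ contribute $O(1/n)$ to the risk. The proof of (19) treats each level separately, so it applies to the remaining levels with $M'$ in place of $M$. Therefore
$$\limsup_{n\to\infty}n^wR(\delta,\theta)\le C\,(M')^{2/(1+2\alpha)},$$
where $C$ does not depend on $M'$. Let $M'\to0$. ∎
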